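Claude

*Autonomous unpublished manuscript*

UDC 519.853

# ON THE CONVERGENCE OF MAERGOIZ'S STEP RULE FOR A STRONGLY CONVEX FUNCTION

**Abstract.** Maergoiz's rule divides a trial step by a fixed number until the function decreases, and then divides it once more. We give a short proof of his convergence theorem, with no estimate of the step length or of the decrease. The proof applies to gradient-related directions and to any continuously differentiable function on $E^n$ that is strictly convex on a bounded convex initial level set.

The exact line search in the method of steepest descent ([1]) can be replaced by finitely many comparisons of function values. Maergoiz ([2]) gave such a rule and proved that it converges for strongly convex functions. His proof bounds the step from both sides and estimates an integral in two cases. The shortest later argument known to us is that of Behling, Aquines, Zanatta and Guigues ([3], Proposition 4.2 and Theorem 4.3), for a related method that uses the midpoint of a chord of a level surface. It combines a quadratic bound on the decrease, a uniform descent estimate that bounds the step from below, and a bound on the error in terms of the gradient.

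This note shows that none of these estimates is needed. A step that lowers the function still lowers it in the limit, unless it shrinks to zero, and it can shrink to zero only at a stationary point. The two ideas involved are classical. Using continuity of descent at a limit point is the scheme of Zangwill ([4]), familiar from the analysis of Armijo's rule ([5], Proposition 1.2.1). Ortega and Rheinboldt ([6], §14.1) force steps to zero by using that the function is constant on no segment. Our contribution is to observe that the last division in Maergoiz's rule lets both ideas be applied in a single passage to the limit. No result of these works is used in the proofs.

Let $f\in C^1(E^n)$, let $X^0$ be any point, and put $\mathfrak M=\{X: f(X)\le f(X^0)\}$. The conditions imposed in ([2]) are

$$f\in C^2,\qquad f(X^*)=\min_X f(X)\ \text{ for some } X^*; \tag{1}$$

$$m\|u\|^2<(H(X)u,u)<M\|u\|^2\qquad (X\in\mathfrak M,\ u\ne0), \tag{2}$$

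where $H$ is the Hessian of $f$ and $0<m<M$. That paper concerns strongly convex functions, so $\mathfrak M$ is convex there. This assumption is announced in its introduction and used in its proof, but is not repeated in its theorem. We state it explicitly, since an example below shows that (1), (2) alone do not suffice.

Fix $t>0$, $p>1$ and $\gamma_1,\gamma_2>0$, and call $t,\ t/p,\ t/p^2,\dots$ the *trial lengths*. The process stops if $\nabla f(X^k)=0$. Otherwise one takes any $l^k$ with

$$(\nabla f(X^k),l^k)\ge\gamma_1\|\nabla f(X^k)\|^2,\qquad \|l^k\|\le\gamma_2\|\nabla f(X^k)\|, \tag{3}$$

finds the largest trial length $t^k$ for which

$$f(X^k-t^kl^k)<f(X^k), \tag{4}$$

and sets

$$X^{k+1}=X^k-\tau^kl^k,\qquad \tau^k=t^k/p. \tag{5}$$

Such a $t^k$ exists because $(\nabla f(X^k),l^k)>0$. All the processes of ([2]) are of this form.

**Theorem 1.** *Suppose that $f\in C^1(E^n)$, that $\mathfrak M$ is bounded and convex, and that $f$ is strictly convex on $\mathfrak M$. In particular, this is so if (1), (2) hold and $\mathfrak M$ is convex. Then every process (3)–(5) either stops at the unique minimum point $X^*$ of $f$ or converges to it.*

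**Proof.** If (1), (2) hold and $\mathfrak M$ is convex, then $f$ is strictly convex on $\mathfrak M$. Also $\mathfrak M$ is bounded, since Taylor's formula gives $\frac m2\|X-X^*\|^2\le f(X^0)-f(X^*)$ for $X\in\mathfrak M$. It remains to prove the general assertion.

Since $\mathfrak M$ is compact, $f$ has a minimum point $X^*$. By strict convexity, $X^*$ is the only zero of $\nabla f$ in $\mathfrak M$, and for $X\in\mathfrak M$

$$v\ne0,\quad f(X-v)\le f(X)\quad\Longrightarrow\quad f(X-v/p)<f(X). \tag{6}$$

Taking $v=t^kl^k$ gives $f(X^{k+1})<f(X^k)$. So the iterates stay in $\mathfrak M$, and the process can stop only at $X^*$. If it does not stop, $f(X^k)$ decreases to a limit $c$.

Let $X$ be a limit point of $\{X^k\}$. The $l^k$ are bounded by (3), and $0<t^k\le t$, so $(X^k,l^k,t^k)\to(X,l,s)$ along some subsequence. In the limit, (4) and (5) give

$$f(X-sl)\le f(X)=c=f(X-sl/p).$$

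Hence $sl=0$, by (6).

Suppose that $\nabla f(X)\ne0$. Then $(\nabla f(X),l)>0$ by (3), so $l\neq0$ and $f(X-rl)<f(X)$ for some trial length $r$. By continuity, $f(X^k-rl^k)<f(X^k)$ for all large $k$ in the subsequence, and therefore $t^k\ge r$ for these $k$. Thus $s\ge r>0$, which contradicts $sl=0$.

So $X^*$ is the only limit point of the bounded sequence $\{X^k\}$, and $X^k\to X^*$. ∎

The convexity of $\mathfrak M$ cannot be omitted. Take

$$f(x)=(x^2-1)^2-x/10,\qquad X^0=-1,\qquad l^k=f'(X^k),\qquad t=1/25.$$

Here $\mathfrak M$ lies in the set $2/3<|x|<2$, on which $4/3<f''<44$ and $|f'|<25$. Thus (1), (2) hold. A trial step from a point of $\mathfrak M$ is shorter than $1$, so it cannot cross the gap $[-2/3,2/3]$. Since $f$ is convex on $(-2,-2/3)$, induction shows that all the iterates remain in $\mathfrak M\cap(-2,-2/3)$. But every minimum point is positive, because $f\ge0$ for $x\le0$ and $f(1)<0$.

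For completeness we also derive the results of ([2]) on the hybrid Newton method, by the usual local expansion. Assume (1), (2), and choose

$$l^k=(H(X^k))^{-1}\nabla f(X^k). \tag{7}$$

At points of $\mathfrak M$ this choice satisfies (3) with $\gamma_1=1/M$ and $\gamma_2=1/m$.

**Theorem 2.** *If (1), (2) hold and $0<t<2$, then $f\big(X-t(H(X))^{-1}\nabla f(X)\big)<f(X)$ for all $X\ne X^*$ sufficiently close to $X^*$.*

**Proof.** Put $e=X-X^*$. The matrix $H(X^*)$ is positive definite, $H$ is continuous, and $\nabla f(X)=H(X^*)e+o(\|e\|)$. Hence

$$(H(X))^{-1}\nabla f(X)=e+o(\|e\|). \tag{8}$$

Apply the expansion $f(X^*+u)-f(X^*)=\frac12(H(X^*)u,u)+o(\|u\|^2)$ with $u=e$ and with $u=(1-t)e+o(\|e\|)$. As $e\to0$, we obtain

$$\frac{f\big(X-t(H(X))^{-1}\nabla f(X)\big)-f(X^*)}{f(X)-f(X^*)}\longrightarrow(1-t)^2<1.$$

The denominator is positive for small $e\ne0$, and the assertion follows. ∎

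**Theorem 3.** *Let (1), (2) hold, let $\mathfrak M$ be convex, and let $1<t=p<2$. Then the process (4), (5), (7) either stops at $X^*$ or converges to it superlinearly, with $\tau^k=1$ for all large $k$.*

**Proof.** By Theorem 1, a process that does not stop at $X^*$ converges to it. By Theorem 2, the first trial length is then accepted for all large $k$, so $\tau^k=t/p=1$. Now (8) gives $\|X^{k+1}-X^*\|=o(\|X^k-X^*\|)$. ∎

Like the theorem of ([2]) that it contains, Theorem 1 asserts no rate of convergence. Linear rates for related step rules, for strongly convex functions with Lipschitz gradient, are proved in ([3], [7]).

## CITED LITERATURE

1. L. V. Kantorovich, DAN, **48**, No. 7, 483 (1945).

2. M. D. Maergoiz, *On the choice of a parameter in a minimization problem*, DAN (1969).

3. R. Behling, R. C. Aquines, E. F. Zanatta, V. Guigues, *The Method of Ellipcenters for strongly convex minimization*, arXiv:2605.12820 (2026).

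4. W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.

5. D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

6. J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

7. S. Fridovich-Keil, B. Recht, *Approximately Exact Line Search*, arXiv:2011.04721 (2020).
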